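# A short proof and a necessary correction for the split-and-pooled de-correlated score

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Choi, Ning, Smith and Zhao state that their split-and-pooled de-correlated score and its one-step estimator are asymptotically normal when the product of two nuisance errors is $o_p(n^{-1/2})$. That statement cannot be proved as printed, because it is false. In a randomized trial satisfying all of its conditions, the test can reject a true null hypothesis with probability tending to one. We identify the missing condition, show in what sense it is necessary, and give a short proof of all the stated conclusions under it. The sparsity requirement is unchanged, and one original assumption is dropped. The proof uses one concentration bound, one lasso lemma applied twice, and one Taylor expansion. A shift of the weights, which also changes the surrogate target, makes the missing condition automatic.

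**Keywords:** Individualized treatment rule; de-correlated score; cross-fitting; Neyman orthogonality; lasso.

## 1 Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. Finding a good rule can be cast as weighted classification with a convex surrogate loss (Zhao et al. 2012). For observational data, Zhao et al. (2019) build the weights from doubly robust scores. With many covariates the fit is penalized, and inference on a coefficient must account for both the penalty and the estimated weights.

Several methods address the penalty. Van de Geer et al. (2014) debias the lasso, and Ning and Liu (2017) de-correlate the score. The usual analysis confines the estimation error to a cone and verifies a restricted eigenvalue condition there. It then analyzes a second, weighted lasso separately and establishes local stability of the gradient and Hessian. Janková and van de Geer (2016) cover rougher losses using entropy bounds and stronger sparsity.

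Estimated weights are usually handled by orthogonality and cross-fitting (Chernozhukov et al. 2018a). Chernozhukov et al. (2018b) derive lasso rates for orthogonal losses, and van der Laan et al. (2024) observe that such losses can have negative weights and lose convexity. Liang et al. (2022), hereafter LCNSZ, retain convexity by separating the positive and negative parts of the scores. Their main result, Theorems 2 and 3, gives the limiting laws of a cross-fitted score and a one-step estimator. Liang et al. (2024) study non-differentiable losses. Deng et al. (2025) study a profile estimator under high-level conditions, including negligibility of the nuisance effect.

In this work, we give a short proof of the LCNSZ result in corrected form. Taking negative parts destroys orthogonality, so the printed hypotheses do not suffice (Theorems 2 and 3 below). Theorem 1 recovers all the conclusions under one added condition, and Corollary 1 gives cases in which that condition is automatic. We refer throughout to the main text of the May 2021 arXiv version of LCNSZ. We have not examined its supplement or the journal text, so our comparison of proofs is with the usual analysis above.

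The simplification is to measure every error by
$$N(u)=u^\top Hu+r\|u\|_1,$$
where $H$ is the sample Hessian at the target and $r$ is the order of the penalty. On the unit $\ell_1$ ball, $N(u)$ controls $\|u\|_2^2$, so no cone or restricted eigenvalue is needed. One lemma bounds $N$ for both lassos, and $N$ bounds every remainder in the score.

The ingredients have precedents. Localization by convex rescaling is used by van de Geer (2008), and entrywise comparison of Gram matrices by van de Geer and Bühlmann (2009). Loh and Wainwright (2015) absorb a curvature error into the penalty on an $\ell_1$ ball. Sun and Zhang (2013) allow a few noise coordinates to exceed the penalty. Shifting weights to make them nonnegative is also a known device; see Kallus (2017).

## 2 Method

### 2.1 Weights and surrogate loss

We observe $n$ independent copies of $(X,A,Y)\in\mathbb R^p\times\{-1,1\}\times\mathbb R$, where $p\ge2$. The law may depend on $n$. Let $\pi(a;x)=\mathrm{pr}(A=a\mid X=x)$, $Q(a;x)=E(Y\mid X=x,A=a)$, and
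$$W_a=Q(a;X)+\frac{1\{A=a\}}{\pi(a;X)}\{Y-Q(a;X)\}.$$
Write $t^-=\max(-t,0)$. For a constant $L\ge0$, put $R=L(1+|Y|)$ and define the nonnegative weights
$$\Omega_\pm=W_{\pm1}+U,\qquad U=R+(W_1+R)^-+(W_{-1}+R)^-.$$
**The choice $L=0$ gives exactly the weights of LCNSZ.** Changing $L$ adds the same quantity to both weights. This preserves the ranking of rules by weighted misclassification risk, but generally changes the surrogate minimizer.

For a fixed convex function $\phi$, let $l(t)=\Omega_+\phi(t)+\Omega_-\phi(-t)$, and let $\beta^*$ minimize $E\,l(X^\top\beta)$. Write $X=(X_1,X_{-1})$ and set
$$I^*=E[l''(X^\top\beta^*)XX^\top],\qquad w^*=(I^*_{-1,-1})^{-1}I^*_{-1,1},\qquad Z=X_1-X_{-1}^\top w^*,$$
$$J=E[l''(X^\top\beta^*)X_1Z],\qquad \xi=l'(X^\top\beta^*)Z,\qquad \sigma^2=E\xi^2.$$
LCNSZ denote $J$ by $I^*_{1|-1}$. Their printed formula for $\sigma^2$ contains a second derivative. We treat this as a misprint and use the quantity targeted by their variance estimator.

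### 2.2 Split-and-pooled de-correlated score test

Fix $K\ge2$. Independently of the data, split the sample into $K$ folds whose sizes differ by at most one. Let $E_n^{(k)}$ be the average over fold $k$. Fit $\hat\pi$ and $\hat Q$ on the other folds, and substitute them above to obtain $\hat W_a$, $\hat U$, $\hat\Omega_\pm$ and $\hat l$. Compute
$$\hat\beta^{(k)}\in\arg\min_\beta\ E_n^{(k)}\hat l(X^\top\beta)+\lambda_k\|\beta\|_1,$$
$$\hat w^{(k)}\in\arg\min_w\ E_n^{(k)}\big[\hat l''(X^\top\hat\beta^{(k)})(X_1-X_{-1}^\top w)^2\big]+\tilde\lambda_k\|w\|_1.$$
With $\hat Z=X_1-X_{-1}^\top\hat w^{(k)}$, define $S^{(k)}(\beta)=E_n^{(k)}[\hat l'(X^\top\beta)\hat Z]$. The pooled quantities $\hat\beta$, $S$ and $\hat\sigma^2$ are the averages over $k$ of
$$\hat\beta^{(k)},\qquad S^{(k)}\big((0,\hat\beta^{(k)}_{-1})\big),\qquad E_n^{(k)}\big[\{\hat l'(X^\top\hat\beta^{(k)})\hat Z\}^2\big].$$
The test of $H_0:\beta_1^*=0$ compares $n^{1/2}S/\hat\sigma$ with standard normal quantiles.

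### 2.3 Confidence intervals

Let $\hat J$ and $\tilde\beta_1$ be the averages over $k$ of
$$\hat J^{(k)}=E_n^{(k)}[\hat l''(X^\top\hat\beta^{(k)})X_1\hat Z],\qquad \tilde\beta_1^{(k)}=\hat\beta_1^{(k)}-S^{(k)}(\hat\beta^{(k)})/\hat J^{(k)}.$$
The nominal 95% interval is $\tilde\beta_1\pm1.96\,n^{-1/2}\hat\sigma/\hat J$.

## 3 Theoretical properties

Put $s^*=\max(\|\beta^*\|_0,1)$, $s=\max(s^*,\|w^*\|_0)$ and $r_n=(\log p/n)^{1/2}$. The constants in the following conditions do not depend on $n$.

- **(C1)** $\|X\|_\infty$, $|X^\top\beta^*|$, $|X_{-1}^\top w^*|$ and $|Q(a;X)|$ are at most $\bar c$, and $E\exp(|Y|/M)\le2$.
- **(C2)** $\pi(a;X)\ge\pi_{\min}>0$ for $a=\pm1$.
- **(C3)** $\phi$ is convex on $\mathbb R$, and $\phi''$ is positive and Lipschitz on $[-\bar c-\epsilon,\bar c+\epsilon]$ for some $\epsilon>0$.
- **(C4)** $\lambda_{\min}(I^*)\ge\kappa>0$.
- **(C5)** On each fold, $\|\hat\pi-\pi\|_\infty=O_p(n^{-\alpha_1})$ and $\|\hat Q-Q\|_\infty=O_p(n^{-\alpha_2})$, where $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2>1/2$. Also, $s\log p=o(n^{1/2})$.

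These follow from the corresponding conditions of LCNSZ, with the usual convention that sparsity is counted as at least one. We do not need their assumption $(n^{-\alpha_1}+n^{-\alpha_2})s^*\to0$. As usual, penalties of order $r_n$ are chosen with a large enough multiplier. Precisely, $\lambda_k,\tilde\lambda_k\in[c_0r_n,c_1r_n]$, where $c_0$ is specified in Section S1 and $c_1\ge c_0$ is any constant.

Let $P$ denote expectation with the training data held fixed. The missing condition concerns the common part $U$ of the two weights. Define
$$b(X)=P(\hat U-U\mid X),\qquad \delta=P|b(X)|.$$

- **(O)** On each fold, $\delta=o_p(n^{-1/2})$.

**Theorem 1.** *Under (C1)–(C5) and (O):*

*(a) $\|\hat\beta-\beta^*\|_1=O_p(s^*r_n)$.*

*(b) If $H_0$ holds, then $n^{1/2}S=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)$.*

*(c) $n^{1/2}J(\tilde\beta_1-\beta_1^*)=-n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)$.*

*(d) $\hat\sigma^2-\sigma^2=o_p(1)$ and $\hat J-J=o_p(1)$.*

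*If $\sigma^2\to\sigma_0^2$, the statistics in (b) and (c) converge in law to $N(0,\sigma_0^2)$. If $\sigma$ is bounded away from zero, they converge to $N(0,1)$ after division by $\hat\sigma$.*

For $L=0$, these include all the conclusions of Theorems 1–3 of LCNSZ. The dimension may be fixed or growing.

**Corollary 1.** *Conditions (C1)–(C5) suffice for Theorem 1 in either of the following cases.*

*(i) $L\ge L_0:=2(\bar c+1)/\pi_{\min}$.*

*(ii) $L=0$ and, with probability tending to one over the training data, $W_a$ and $\hat W_a$ are almost surely both nonnegative where $Q(a;X)\ge0$ and both nonpositive elsewhere, for $a=\pm1$.*

For bounded outcomes, case (ii) is obtained by adding a large constant to $Y$ and $\hat Q$. In all cases, $\beta^*$ and the conditions refer to the weights actually used.

The next result shows that failure without (O) is common. It also shows that, for nondegenerate laws, (O) is necessary if validity is to survive replacing a fit by the truth on part of the covariate space.

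**Theorem 2.** *Let $L=0$. Fix $p$ and a law satisfying (C1)–(C4) and $H_0$. Take any penalties of order $n^{-1/2}$.*

*(a) Suppose that $\mathrm{pr}\{W_a\le0<Q(a;X),\ ZX^\top\beta^*\ne0\}>0$ for some $a$. Then there are fits satisfying (C5) for which $n^{1/2}|S|$, $n^{1/2}|\tilde\beta_1|$ and $n^{1/2}|\hat\beta_1|$ tend to infinity in probability.*

*(b) Suppose that $|ZX^\top\beta^*|$ is bounded away from zero. Take any nonrandom fits, common to all folds, that satisfy (C5) but not (O). There are sets $D_n$ such that, after the fits are reset to the truth outside $D_n$, $n^{1/2}S$ does not converge to $N(0,\sigma^2)$.*

If $A=a$, $Y=0$ and $Q>0$, then $W_a=Q(1-1/\pi)<0$. Part (a) therefore applies to every binary outcome with $0<Q<1$, unless $ZX^\top\beta^*=0$ almost surely.

## 4 Application to a trial with a binary outcome

Take $L=0$ and $\phi(t)=\log(1+e^{-t})$. Let $X_2=1$, and let $A$ and the other coordinates of $X$ be independent uniform signs. Set $Y=0$ when $A=-1$. When $A=1$, let $Y$ be Bernoulli$(1/2)$, independently of $X$. Assume $\log p=o(n^{1/2})$, and use the fits
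$$\hat\pi=1/2,\qquad \hat Q(-1;x)=0,\qquad \hat Q(1;x)=q(x_1).$$

**Theorem 3.** *In both cases below, $H_0$ and Conditions (C1)–(C5) of LCNSZ hold, and $\hat\sigma^2\to\sigma^2=1/16$ in probability.*

*(a) If $q(x_1)=1/2+r_nx_1$, then $n^{1/2}S=(\log p)^{1/2}/6+O_p(1)$. When $p\to\infty$, the test rejects with probability tending to one.*

*(b) If $q(x_1)$ is the mean outcome among treated training subjects with $X_1=x_1$, then $n^{1/2}S\to N(0,1/48)$ in law.*

The exact fit $q=1/2$ gives the limit $N(0,1/16)$ by Theorem 1. Thus no other reading of $\sigma^2$ rescues the printed theorem, even for fits as simple as sample means.

## 5 Discussion

The difference $\Omega_+-\Omega_-=W_1-W_{-1}$ is doubly robust, and it alone determines the ranking of rules. A surrogate loss also depends on $U$, whose conditional mean can move at first order with $\hat Q$. Cross-fitting does not remove that bias. Corollary 1 avoids it, but shifting the weights may alter the sparsity and interpretation of $\beta^*$. We do not provide valid inference for the unshifted target when (O) fails.

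## SUPPLEMENTARY MATERIALS

Sections S1–S3 prove Theorem 1 and Corollary 1. Section S4 proves the negative results.

Until pooling, we work on one fold and drop $k$. The letters $c,C$ denote positive constants. We write $x\lesssim y$ for $|x|\le O_p(1)\,y$, uniformly in any vector argument, and discard events whose probability tends to zero. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

Besides Lyapunov's central limit theorem, we use Bernstein's inequality (Vershynin 2018, Section 2.8). For $m$ independent copies of a variable $V$ with $E\exp(|V|/C)\le2$, it states that
$$\mathrm{pr}(|\bar V-EV|>t)\le2\exp(-cmt^2),\qquad 0\le t\le1,$$
where $c$ depends only on $C$.

### S1 Concentration

Let $\eta=\|\hat\pi-\pi\|_\infty+\|\hat Q-Q\|_\infty=o_p(1)$. We may assume $\eta\le\pi_{\min}/2$, by replacing the fits with the truth otherwise. Direct calculation gives
$$|W_a|,|\hat W_a|\le L_0(1+|Y|),\qquad |\hat W_a-W_a|\le C\eta(1+|Y|),\tag{1}$$
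$$P(\hat W_a-W_a\mid X)=(\hat Q-Q)(\hat\pi-\pi)/\hat\pi=o_p(n^{-1/2})\quad\text{uniformly in }X.\tag{2}$$
Put $g=\hat l'(X^\top\beta^*)$ and $h=\hat l''(X^\top\beta^*)\ge0$, and let $g^*,h^*$ be their versions with the true weights. Let $e_1$ be the first coordinate vector. The definitions of $\beta^*$ and $w^*$, with (C4), give
$$P[g^*X]=0,\qquad P[h^*ZX]=Je_1,\qquad J=P[h^*Z^2]\ge\kappa.\tag{3}$$
The proof rests on three averages:
$$G=E_n[gX],\qquad F=E_n[hZX]-Je_1,\qquad H=E_n[hXX^\top].$$

**Lemma 1.** *Assume (C1)–(C5), and let $\psi(t)=\phi'(t)-\phi'(-t)$.*

*(i) The largest absolute entry of $G-PG$, $F-PF$ and $H-PH$ is $O_p(r_n)$. For some constant $c_2$, only $O_p(1)$ entries exceed $c_2r_n$ in absolute value.*

*(ii) $\|PG\|_\infty+\|PF\|_\infty+\|PH-I^*\|_\infty\le C\delta+o_p(n^{-1/2})$.*

*(iii) $E_n[gZ]=E_n\xi+B+o_p(n^{-1/2})$, where $B=P[b(X)\psi(X^\top\beta^*)Z]$.*

*Proof.* Condition on the training data. There are at most $2p^2$ entries in (i). Each is a centered average of independent copies of a variable bounded by $C(1+|Y|)$. For fixed $x$ and large $n$, Bernstein's inequality bounds the expected number exceeding $xr_n$ by $4p^{2-cx^2}$. This bound equals $4$ at $x=c_2:=(2/c)^{1/2}$, and tends to zero as $x\to\infty$, uniformly in $p\ge2$. Markov's inequality gives (i).

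By (2), $P(\hat\Omega_\pm-\Omega_\pm\mid X)=b(X)+o_p(n^{-1/2})$ uniformly. With (3), this gives (ii) and $P[(g-g^*)Z]=B+o_p(n^{-1/2})$. By (1), the conditional variance of $E_n[(g-g^*)Z]$ is at most $C\eta^2/n$, which gives (iii). ∎

Set $c_0=2c_2+3$. Under (O), Lemma 1 shows that $r=r_n$ satisfies
$$\begin{gathered}sr\to0,\qquad \|G\|_\infty+\|F\|_\infty+\|H-I^*\|_\infty+\lambda+\tilde\lambda\lesssim r,\\ \#\{j:\ |G_j|>\lambda-r\ \text{ or }\ 2|F_j|>\tilde\lambda-r\}\lesssim1.\end{gathered}\tag{4}$$
Up to the end of Lemma 3, we assume only (C1)–(C5) and that (4) holds for some nonrandom $r>0$.

### S2 One lemma for both lassos

Write $\|u\|_H^2=u^\top Hu$ and $N(u)=\|u\|_H^2+r\|u\|_1$. For $\|u\|_1\le1$,
$$\kappa\|u\|_2^2\le\|u\|_H^2+\|H-I^*\|_\infty\|u\|_1^2\lesssim N(u).\tag{5}$$
On the interval in (C3), $\phi''$ is Lipschitz and bounded away from zero. Since the weights are nonnegative, there is a constant $\rho\in(0,1]$ such that
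$$|\hat l''(X^\top(\beta^*+u))-h|\le Ch|X^\top u|\le h/2\qquad\text{for }\|u\|_1\le\rho.\tag{6}$$

**Lemma 2.** *Let $f$ be a convex function on a subspace of $\mathbb R^p$, with $f(0)=0$ and*
$$f(u)\ge V^\top u+\tfrac14\|u\|_H^2-\zeta\qquad\text{for }\|u\|_1\le\rho.$$
*Given $\theta\in\mathbb R^p$ and $\mu\ge0$, let $T=\{j:\theta_j\ne0\text{ or }|V_j|>\mu-r\}$. Suppose that $\|V\|_\infty+\mu\lesssim r$, $|T|\lesssim m$ and $\zeta\lesssim mr^2$, where $m\le s$. Then $N(u)\lesssim mr^2$ uniformly over all $u$ satisfying*
$$f(u)+\mu\|\theta+u\|_1\le\mu\|\theta\|_1.\tag{7}$$

*Proof.* First let $\|u\|_1\le\rho$. The quantity $V_ju_j+\mu(|\theta_j+u_j|-|\theta_j|)$ is at least $r|u_j|$ off $T$, and at least $-(\|V\|_\infty+\mu)|u_j|$ on $T$. Hence (7) and (5) give
$$\tfrac14N(u)\le\zeta+(\|V\|_\infty+\mu+r)|T|^{1/2}\|u\|_2\lesssim mr^2+\{mr^2N(u)\}^{1/2}.$$
Thus $N(u)\lesssim mr^2$, and so $\|u\|_1\lesssim mr\to0$. With probability tending to one, the set defined by (7) therefore misses the sphere $\|u\|_1=\rho$. It is convex and contains $0$, so it lies inside that sphere. ∎

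In particular, the penalized objective has minimizers, and each obeys the bound.

*First lasso.* Take $f(u)=E_n[\hat l(X^\top(\beta^*+u))-\hat l(X^\top\beta^*)]$. By (6), $f(u)\ge G^\top u+\|u\|_H^2/4$ for $\|u\|_1\le\rho$. Apply Lemma 2 with $\theta=\beta^*$, $\mu=\lambda$ and $m=s^*$. For $\hat u=\hat\beta-\beta^*$, it gives
$$N(\hat u)\lesssim s^*r^2.\tag{8}$$

*Second lasso.* Let $\hat h=\hat l''(X^\top\hat\beta)$. On the subspace $v_1=0$, take $f(v)=E_n[\hat h\{(Z-X^\top v)^2-Z^2\}]$. By (6) and Cauchy–Schwarz,
$$\begin{aligned}f(v)&=E_n[\hat h(X^\top v)^2]-2F^\top v-2E_n[(\hat h-h)ZX^\top v]\\&\ge\tfrac12\|v\|_H^2-2F^\top v-C\|\hat u\|_H\|v\|_H\\&\ge\tfrac14\|v\|_H^2-2F^\top v-C^2\|\hat u\|_H^2.\end{aligned}$$
By (8), Lemma 2 applies with $\theta=(0,w^*)$, $\mu=\tilde\lambda$ and $m=s$. For $\hat v=(0,\hat w-w^*)$, it gives
$$N(\hat v)\lesssim sr^2.\tag{9}$$
Consequently $\|\hat u\|_1+\|\hat v\|_1=o_p(1)$, and $|\hat Z|=|Z-X^\top\hat v|\le C$.

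### S3 One expansion for both statistics

**Lemma 3.** *On each fold, $\hat J-J=o_p(1)$, $\hat\sigma^2-\sigma^2=o_p(1)$, and*
$$\hat J(\tilde\beta_1-\beta_1^*)=-E_n[gZ]+O_p(sr^2).$$
*Under $H_0$, also $S((0,\hat\beta_{-1}))=E_n[gZ]+O_p(sr^2)$.*

*Proof.* Let $N(d)\lesssim sr^2$, so that $\|d\|_1=o_p(1)$. By (6), $\hat l'(X^\top(\beta^*+d))=g+hX^\top d+\Delta$, where $|\Delta|\le Ch(X^\top d)^2$. Multiplying by $\hat Z$ and averaging gives
$$S(\beta^*+d)=E_n[gZ]+Jd_1+\big\{F^\top d-G^\top\hat v-d^\top H\hat v+E_n[\Delta\hat Z]\big\}.$$
Each term in braces is $\lesssim N(d)+N(\hat v)$. Therefore
$$S(\beta^*+d)=E_n[gZ]+Jd_1+O_p(sr^2).\tag{10}$$

By (5) and (8), $|\hat u_1|\lesssim s^{1/2}r$. Since $H_{11}\lesssim1$, the vector $d=\hat u-\hat u_1e_1$ satisfies $N(d)\lesssim sr^2$. Under $H_0$ we have $\beta^*+d=(0,\hat\beta_{-1})$, so (10) is the claim for the score.

Next, (6), Cauchy–Schwarz and $E_nh\lesssim1$ give
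$$|\hat J-J|\le|F_1|+CE_n\big[h(|X^\top\hat u|+|X^\top\hat v|)\big]\lesssim s^{1/2}r.$$
Taking $d=\hat u$ in (10) now yields
$$\hat J(\tilde\beta_1-\beta_1^*)=\hat J\hat u_1-S(\hat\beta)=-E_n[gZ]+(\hat J-J)\hat u_1+O_p(sr^2),$$
and $(\hat J-J)\hat u_1\lesssim sr^2$.

Finally, (1) and (6) give
$$|\hat l'(X^\top\hat\beta)\hat Z-\xi|\le C(1+|Y|)(\eta+\|\hat u\|_1+\|\hat v\|_1).$$
The right side has empirical $L_2$ norm $o_p(1)$. Also $E_n\xi^2=\sigma^2+o_p(1)$, because $E\xi^4\le C$. Hence $\hat\sigma^2-\sigma^2=o_p(1)$. ∎

**Proof of Theorem 1.** Take $r=r_n$. Averaging (8) over the folds gives (a), and Lemma 3 gives (d). By (C5), $sr_n^2=o(n^{-1/2})$. By (O), $|B|\le C\delta=o_p(n^{-1/2})$. Moreover, $E\xi=0$ by (3), so $E_n\xi=O_p(n^{-1/2})$, and $J/\hat J\to1$ in probability.

Lemmas 1(iii) and 3 now show that, on each fold, $-J(\tilde\beta_1-\beta_1^*)=E_n\xi+o_p(n^{-1/2})$. Under $H_0$, the null score has the same expansion. Pooling gives each observation weight $n^{-1}+O(n^{-2})$, which proves (b) and (c). The limits follow from Lyapunov's theorem and $E\xi^4\le C$, or from Chebyshev's inequality if $\sigma_0=0$. ∎

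**Proof of Corollary 1.** In case (i), (1) gives $\hat U=U=R$. In case (ii), $\hat U-U=-\sum_a1\{Q(a;X)<0\}(\hat W_a-W_a)$, so (O) follows from (2). ∎

### S4 Proofs of the negative results

**Proof of Theorem 2.** For nonrandom fits, $\delta$ is nonrandom and $\delta\le C\eta\to0$. By Lemma 1, (4) holds with $r=n^{-1/2}+\delta$; the count in (4) is at most the fixed number $p$. Lemmas 1 and 3 give
$$n^{1/2}S=n^{-1/2}\sum_i\xi_i+n^{1/2}\{B+O_p(\delta^2)\}+o_p(1).\tag{11}$$
By (C3), $\psi(t)$ has the sign of $t$ and satisfies $|\psi(t)|\ge c|t|$ for $|t|\le\bar c$.

(a) Let $D$ be the covariate set on which $Q(a;X)>0$ and $\pm ZX^\top\beta^*>0$. Choose the sign so that $\mathrm{pr}(X\in D,W_a\le0)>0$. Put $\hat Q(a;\cdot)=Q(a;\cdot)+n^{-1/4}1_D$ and keep the other fits exact. Then (C5) holds with $\alpha_1=1$ and $\alpha_2=1/4$.

On $D$, both $W_a$ and $\hat W_a$ are positive if $A\ne a$. If $A=a$, then $\hat W_a=W_a-n^{-1/4}(1/\pi-1)$. Thus $\hat U-U$ vanishes off $D$ and is at least $\pi_{\min}n^{-1/4}1\{W_a\le0\}$ on $D$. It follows that $|B|\ge cn^{-1/4}$, while $\delta^2=O(n^{-1/2})$. Equation (11) and Lemma 3 give the claims for $S$ and $\tilde\beta_1$.

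On each fold, the lasso optimality condition gives $|S(\hat\beta)|\le\lambda(1+\|\hat w\|_1)\lesssim n^{-1/2}$. Hence (10) gives $J\hat\beta_1=-B+O_p(n^{-1/2})$, which proves the remaining claim.

(b) Here $|\psi(X^\top\beta^*)Z|\ge c$. Split the covariate space according to the sign of $b(X)\psi(X^\top\beta^*)Z$, and let $D_n$ be a part carrying at least half of $P|b|$. Resetting the fits preserves (C5) and replaces $b$ by $b1_{D_n}$. The new quantities satisfy $\delta'\ge\delta/2$ and $|B'|\ge c\delta'$.

Since (O) fails, $n^{1/2}B'$ has a nonzero, possibly infinite, limit along a subsequence. Along it, $\delta'^2=o(|B'|)$. Equation (11) then excludes the limit $N(0,\sigma^2)$. ∎

**Proof of Theorem 3.** Here $W_{-1}=\hat W_{-1}=0$, and $0<q<1$ with probability tending to one. The remaining quantities are as follows.

| Event | Probability | $\hat W_1$ | $\hat\Omega_+$ | $\hat\Omega_-=\hat U$ |
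|---|---|---|---|---|
| $A=-1$ | $1/2$ | $q$ | $q$ | $0$ |
| $A=1,\ Y=0$ | $1/4$ | $-q$ | $0$ | $q$ |
| $A=1,\ Y=1$ | $1/4$ | $2-q$ | $2-q$ | $0$ |

At the true value $q=1/2$, the conditional risk is $\{5\phi(t)+\phi(-t)\}/8$, which is minimized at $t=\log5$. Hence
$$\beta^*=(0,\log5,0,\dots,0)^\top,\qquad I^*=\tfrac5{48}\,\mathrm{Id},\qquad w^*=0,\qquad Z=X_1.$$
Since $\phi'(\log5)=-1/6$ and $\phi'(-\log5)=-5/6$, the values of $12\xi/X_1$ in the three rows are $-1,5,-3$. Thus $\sigma^2=1/16$. Also $\psi(\log5)=2/3$ and $b(X)=\{q(X_1)-1/2\}/4$, so
$$B=\{q(1)-q(-1)\}/12.$$

In both cases $\|q-1/2\|_\infty\lesssim r_n=o(n^{-1/4})$, so we may take $\alpha_1=1$ and $\alpha_2=1/4$. The data are bounded, $s=1$, $\phi'(0)<0$ and $|\phi'''|\le\phi''$. All five conditions of LCNSZ therefore hold.

For $j\ge3$, $X_j$ is centered and independent of $(g,h,Z)$ given the training data, so $PG_j=PF_j=0$. Since $\delta\lesssim r_n$, Lemma 1 gives (4) with $r=r_n$. Lemmas 1 and 3 then give $\hat\sigma^2\to1/16$ and
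$$S=n^{-1}\sum_i\xi_i+K^{-1}\sum_kB^{(k)}+o_p(n^{-1/2}).$$

In case (a), $B^{(k)}=r_n/6$, which proves the claim.

In case (b), each treated stratum has training frequency $1/4+O_p(n^{-1/2})$. Therefore $B^{(k)}$ equals the training average of $1\{A=1\}(Y-1/2)X_1/3$, up to $O_p(n^{-1})$. Averaging over $k$ gives the full-sample average to the same accuracy. Thus, up to $o_p(n^{-1/2})$, $S$ is the average of independent variables equal to $-X_1/12$, $3X_1/12$ and $-X_1/12$ in the three rows. Their mean is zero and their variance is $1/48$. ∎
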